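# A Short Proof of Asymptotic Normality for Convex M-Estimates in Multivariate Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bai, Rao and Wu (1992) proved that a minimizer of a convex discrepancy in a multivariate linear model of fixed dimension is asymptotically normal. Their errors are iid and their largest leverage tends to zero. Their score has mean zero and nonsingular covariance; under a small shift it is continuous in mean square, and its mean has a positive definite derivative. We prove this theorem, with no added condition, from a mean and variance calculation at a fixed point, one inequality for an inner product, and Lindeberg's theorem. The proof requires neither an expansion of the discrepancy, nor the convexity lemma, nor a preliminary bound on the estimate. The same inequality leads to the other four main theorems of their paper.

*Key words and phrases:* Asymptotic normality, convex discrepancy, M-estimation, monotone score, multivariate linear model, subgradient inequality.

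## 1. Introduction

Let the $p$-vectors $Y_1,\dots,Y_n$ follow the linear model

$$Y_i=X_i'\beta_0+E_i,\qquad i=1,\dots,n, \tag{1.1}$$

with nonrandom $m\times p$ matrices $X_i$ and iid errors $E_i$. Given a convex function $\rho$, an M-estimate $\hat\beta$ is a minimizer of

$$L(\beta)=\sum_{i=1}^n\rho(Y_i-X_i'\beta). \tag{1.2}$$

Bai, Rao and Wu (1992), cited below as BRW, established the asymptotic normality of $\hat\beta$ under conditions on the leverages and on the first two moments of a subgradient of $\rho$. These conditions, recalled in Section 2, allow $\rho$ to have corners and flat pieces.

The shortest earlier route to this theorem that we know is that of Pollard (1991) and Hjort and Pollard (1993); see also Haberman (1989) and Niemiro (1992). It first approximates $L$ by a quadratic at each fixed point. The approximation is then made uniform by the convexity lemma (Rockafellar (1970, Theorem 10.8), Andersen and Gill (1982)), and a second lemma compares the two minimizers. BRW argue along similar lines, and both tools reappear in the recent work of Brunel (2025).

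We locate the minimizer directly. In suitable coordinates, let $\hat s$ be the estimate, $Z$ the score at the true parameter, and $Z-G(s)$ the score at $s$. The moment conditions show at once that $G(s)\to s$ in probability for each fixed $s$. The definition of a subgradient gives

$$(s-\hat s)'\{G(s)-Z\}\ge0\qquad\text{for all }s. \tag{1.3}$$

If $G(s)$ were exactly $s$, then (1.3) would fail at every point strictly between $\hat s$ and $Z$. The failure survives small errors, so we may move that point to a fixed grid. We may also take it close to $Z$, however distant $\hat s$ is, so a finite grid is enough. This forces $\hat s$ to be near $Z$.

The ingredients have a history. Describing a solution by an inequality such as (1.3) is the device of Minty (1962). The passage from pointwise to uniform linearity for monotone estimating functions is due to Brown (1985) and Ritov (1987), and is applied to convex estimation by Bickel, Klaassen, Ritov and Wellner (1993). The closest argument that we know comes from optimal transport. Goldman and Otto (2020, Lemma 4.1 of the arXiv version) bound the displacement of a monotone map uniformly, and then use that bound, with a test point between a point and its image, to control the inverse map. Goldman, Huesmann and Otto (2021, Lemma 2.9) give a version for couplings. Our contribution is to observe that one such test point, moved to a grid, needs no prior uniform bound and replaces both lemmas of the convexity method.

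Section 2 gives the assumptions and the theorems, and Section 3 the proofs. The proof of asymptotic normality is complete at the end of Section 3.1. Section 4 compares it with the earlier proofs, and Section 5 treats an example.

The dimensions $m$ and $p$ are fixed, and limits are taken as $n\to\infty$. A prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm of a vector or matrix. Inequalities between symmetric matrices are in the sense of quadratic forms. Unmarked sums run over $i=1,\dots,n$, and the index $n$ is usually suppressed.

## 2. Statements of Main Theorems and Assumptions

We keep the labels that BRW give to their conditions.

**(M₁)** The function $\rho:\mathbb R^p\to\mathbb R$ is convex.

Fix a measurable selection $\psi$ of its subgradients, so that

$$\rho(w)\ge\rho(z)+(w-z)'\psi(z)\qquad\text{for all }w,z. \tag{2.1}$$

**(M₂)** With probability one, $\psi$ is continuous at $E_1$.

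We shall not use (M₂); see Note 2.

**(M₃)** For a symmetric positive definite matrix $A$,
$$\mathrm E\,\psi(E_1+C)=AC+o(\|C\|)\qquad\text{as }C\to0.$$
In particular, $\mathrm E\,\psi(E_1)=0$.

**(M₄)** The function $g(C)=\mathrm E\|\psi(E_1+C)-\psi(E_1)\|^2$ is finite near $0$ and tends to $0$ as $C\to0$.

**(M₅)** The matrix $B=\mathrm E\,\psi(E_1)\psi(E_1)'$ is finite and positive definite.

**(M₆)** The matrix $S_n=\sum X_iX_i'$ is invertible from some index $n_0$ on, and
$$d_n^2=\max_{i\le n}\operatorname{tr}(X_i'S_n^{-1}X_i)\to0.$$

Put

$$K=\sum X_iAX_i',\qquad T=\sum X_iBX_i',\qquad U(\beta)=\sum X_i\psi(Y_i-X_i'\beta).$$

The estimates below are arbitrary measurable choices of minimizers. Statements about suprema may be read in outer probability. The first theorem is the principal one.

**Theorem 2.1** (BRW, Theorem 2.4). *If* (M₁) *and* (M₃)–(M₆) *hold, then*

$$T^{-1/2}K(\hat\beta-\beta_0)=T^{-1/2}U(\beta_0)+o_p(1)\xrightarrow{\mathcal D}N(0,I_m). \tag{2.2}$$

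(The $I_p$ printed in BRW's statement should be $I_m$.)

**Theorem 2.2** (BRW, Theorem 2.2). *Under the same conditions, $\hat\beta\to\beta_0$ in probability.*

**Theorem 2.3** (BRW, Theorem 2.3). *Under the same conditions, for each $c>0$,*

$$\sup_{\|T^{1/2}(\beta-\beta_0)\|\le c}\big\|T^{-1/2}\{U(\beta)-U(\beta_0)+K(\beta-\beta_0)\}\big\|=o_p(1). \tag{2.3}$$

**Theorem 2.4** (BRW, Theorem 2.1). *Under the same conditions, for each $c>0$,*

$$\sup_{\|T^{1/2}(\beta-\beta_0)\|\le c}\Big|L(\beta)-L(\beta_0)+(\beta-\beta_0)'U(\beta_0)-\tfrac12(\beta-\beta_0)'K(\beta-\beta_0)\Big|=o_p(1). \tag{2.4}$$

For the testing problem, take an $m\times q$ matrix $H$ of rank $q$, and let $\tilde\beta$ minimize $L$ subject to $H'\beta=\gamma$. Let $Q$ be any $m\times q$ matrix with $QQ'=K^{-1}H(H'K^{-1}H)^{-1}H'K^{-1}$.

**Theorem 2.5** (BRW, Theorem 2.5). *Under the same conditions and the null hypothesis $H'\beta_0=\gamma$,*

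$$L(\tilde\beta)-L(\hat\beta)=\tfrac12\|Q'U(\beta_0)\|^2+o_p(1), \tag{2.5}$$

$$(H'\hat\beta-\gamma)'(H'K^{-1}TK^{-1}H)^{-1}(H'\hat\beta-\gamma)\xrightarrow{\mathcal D}\chi^2_q. \tag{2.6}$$

**Note 1.** The minimizers exist for $n\ge n_0$. Suppose that $\rho(z_j)$ is bounded above along a sequence with $\|z_j\|\to\infty$ and $z_j/\|z_j\|\to u$. Then (2.1) with $w=z_j$ gives $u'\psi(z)\le0$ for every $z$, which contradicts (M₃) at $C=\tau u$ for small $\tau>0$. Hence $\rho$ tends to infinity at infinity, and so does the continuous function $L$ when $S_n$ is invertible.

**Note 2.** Omitting (M₂) gains no generality, because it follows from (M₁) and (M₄). For a coordinate vector $e$ and $\tau>0$, each subgradient $v$ at $z$ satisfies $e'\psi(z-\tau e)\le e'v\le e'\psi(z+\tau e)$. At $z=E_1$, the gap between these bounds tends to zero in mean square as $\tau\to0$. So the subgradient at $E_1$ is almost surely unique. At such a point $\psi$ is continuous, since it is locally bounded and its cluster values are subgradients.

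**Note 3.** Only the proof of Theorem 2.2 uses the fact that the $X_i$ form a single sequence. The other proofs apply unchanged to triangular arrays with a fixed error law, such as the model (2.16) of BRW.

## 3. Proofs of the Main Theorems

Everything rests on one lemma.

**Lemma 1.** *Let $G_n:\mathbb R^k\to\mathbb R^k$ be random maps such that $G_n(s)\to s$ in probability for each fixed $s$. Let $\Gamma_n$ be the set of pairs $(x,y)$ satisfying*

$$(s-x)'\{G_n(s)-y\}\ge0\qquad\text{for all }s. \tag{3.1}$$

*Then, for each $c>0$, with $\sup\emptyset=0$,*

$$\Delta_n(c)=\sup\big\{\|x-y\|:(x,y)\in\Gamma_n,\ \min(\|x\|,\|y\|)\le c\big\}=o_p(1).$$

**Proof.** Fix $\varepsilon>0$ and a finite set $N$ that comes within $\varepsilon$ of every point of the ball $\|t\|\le c+6\varepsilon$. With probability tending to one, $\|G_n(s)-s\|\le\varepsilon$ for all $s\in N$. We show that $\Delta_n(c)\le12\varepsilon$ on this event.

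Let $\min(\|x\|,\|y\|)\le c$ and $\|x-y\|>12\varepsilon$. On the segment from $x$ to $y$, take the point $t$ at distance $6\varepsilon$ from an endpoint of norm at most $c$. Then $t$ lies in the ball, and $t-x=au$, $y-t=bu$ for a unit vector $u$ and numbers $a,b\ge6\varepsilon$. Choose $s\in N$ within $\varepsilon$ of $t$. Both $s$ and $G_n(s)$ are within $2\varepsilon$ of $t$, so

$$s-x=a(u+v),\qquad y-G_n(s)=b(u+w),\qquad \|v\|,\|w\|\le\tfrac13.$$

Since $(u+v)'(u+w)\ge1-\frac13-\frac13-\frac19>0$, inequality (3.1) fails at $s$. Thus $(x,y)\notin\Gamma_n$. ∎

### 3.1. Proof of Theorem 2.1

*Rescaling.* For $n\ge n_0$, set

$$s=K^{1/2}(\beta-\beta_0),\qquad W_i=K^{-1/2}X_i,\qquad R=T^{-1/2}K^{1/2}.$$

As $A$ and $B$ are positive definite, each of $S_n,K,T$ is at most a fixed multiple of each of the others. Therefore $R$ and $R^{-1}$ are bounded and, by (M₆),

$$\sum W_iAW_i'=I_m,\qquad \sum\|W_i\|^2=O(1),\qquad \max_i\|W_i\|\to0. \tag{3.1.1}$$

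Noting that $Y_i-X_i'\beta=E_i-W_i's$, define

$$f(s)=L(\beta)-L(\beta_0),\qquad Z=\sum W_i\psi(E_i),\qquad G(s)=\sum W_i\{\psi(E_i)-\psi(E_i-W_i's)\}.$$

*Two moments.* Fix $s$. The shifts $W_i's$ tend to zero uniformly in $i$. By (M₃), (M₄), (3.1.1) and independence,

$$\mathrm E\,G(s)=\sum W_iAW_i's+o\Big(\sum\|W_i\|^2\Big)\to s,$$

$$\mathrm E\|G(s)-\mathrm E\,G(s)\|^2\le\sum\|W_i\|^2g(-W_i's)\to0.$$

Hence Lemma 1 applies with $G_n=G$.

*The linear term.* The vector $RZ=T^{-1/2}U(\beta_0)$ has covariance $I_m$ and is the sum of the independent centred vectors $RW_i\psi(E_i)$. For each $\delta>0$, their Lindeberg sum is at most

$$\Big(\sum\|RW_i\|^2\Big)\,\mathrm E\Big[\|\psi(E_1)\|^2\,\mathbf 1\big\{\|\psi(E_1)\|\max_i\|RW_i\|>\delta\big\}\Big], \tag{3.1.2}$$

which tends to zero by (3.1.1) and (M₅). Lindeberg's theorem gives $RZ\xrightarrow{\mathcal D}N(0,I_m)$. In particular, $Z=O_p(1)$.

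*The minimizer.* Summing (2.1) with $z=E_i-W_i's$ and $w=E_i-W_i'x$ gives

$$(s-x)'\{G(s)-Z\}\ge f(s)-f(x)\qquad\text{for all }s,x. \tag{3.1.3}$$

At the minimizer $x=\hat s=K^{1/2}(\hat\beta-\beta_0)$, the right side is nonnegative, so $(\hat s,Z)\in\Gamma_n$. Thus $\|\hat s-Z\|\le\Delta_n(c)$ whenever $\|Z\|\le c$. Since $Z=O_p(1)$ and $c$ is arbitrary,

$$\hat s=Z+o_p(1). \tag{3.1.4}$$

Multiplication by $R$ gives (2.2). ∎

### 3.2. Proof of Theorem 2.2

We use the familiar fact that (M₆) forces $S_n^{-1}\to0$; see, for example, W. B. Wu (2007). Indeed, $S_{n_0}$ is positive definite and

$$\operatorname{tr}(S_n^{-1}S_{n_0})=\sum_{i\le n_0}\operatorname{tr}(X_i'S_n^{-1}X_i)\le n_0d_n^2\to0.$$

Hence $K^{-1/2}\to0$. As $\hat s=O_p(1)$ by (3.1.4), we get $\hat\beta-\beta_0=K^{-1/2}\hat s=o_p(1)$. ∎

### 3.3. Proof of Theorem 2.3

Add (3.1.3) to the same inequality with $s$ and $x$ exchanged. The result is $(s-x)'\{G(s)-G(x)\}\ge0$, so $(x,G(x))\in\Gamma_n$ for every $x$. Therefore

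$$\sup_{\|x\|\le c}\|G(x)-x\|\le\Delta_n(c)=o_p(1)\qquad\text{for each }c>0. \tag{3.3.1}$$

The vector in (2.3) is $R\{s-G(s)\}$, and the constraint there confines $s$ to a ball whose radius does not depend on $n$. ∎

### 3.4. Proof of Theorem 2.4

By (3.1.3), the convex function $\tau\mapsto f(\tau s)$ has the subgradient $s'\{G(\tau s)-Z\}$ at $\tau$. A finite convex function on the line is the indefinite integral of any selection of its subgradients, and $f(0)=0$. So, for $\|s\|\le c$, (3.3.1) gives

$$\Big|f(s)+s'Z-\tfrac12\|s\|^2\Big|=\Big|\int_0^1s'\{G(\tau s)-\tau s\}\,d\tau\Big|\le c\,\Delta_n(c). \tag{3.4.1}$$

The left side is the expression in (2.4), where $s$ again ranges within a fixed ball. ∎

### 3.5. Proof of Theorem 2.5

Let $\Pi$ be the orthogonal projection onto the column space of $K^{-1/2}H$, so that $K^{-1/2}\Pi K^{-1/2}=QQ'$. Under the null hypothesis, $\tilde s=K^{1/2}(\tilde\beta-\beta_0)$ minimizes $f$ on the kernel of $\Pi$. We claim that

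$$\tilde s=(I_m-\Pi)Z+o_p(1). \tag{3.5.1}$$

This is trivial if $q=m$. Otherwise, let the columns of a nonrandom matrix $J$ be an orthonormal basis of the kernel. Write $\tilde s=J\tilde x$ and $G^*(z)=J'G(Jz)$. Although $J$ depends on $n$, (3.3.1) shows that $G^*(z)\to z$ in probability for each fixed $z\in\mathbb R^{m-q}$. By (3.1.3),

$$(z-\tilde x)'\{G^*(z)-J'Z\}\ge f(Jz)-f(\tilde s)\ge0\qquad\text{for all }z.$$

Since $J'Z=O_p(1)$, Lemma 1 applied to $G^*$ gives $\tilde x=J'Z+o_p(1)$. As $JJ'=I_m-\Pi$, the claim follows.

By (3.4.1), $f(s)=\frac12\|s-Z\|^2-\frac12\|Z\|^2+o_p(1)$ uniformly on bounded sets. Both $\hat s$ and $\tilde s$ are $O_p(1)$, so (3.1.4) and (3.5.1) yield

$$f(\tilde s)-f(\hat s)=\tfrac12\|\Pi Z\|^2+o_p(1)=\tfrac12\|Q'U(\beta_0)\|^2+o_p(1).$$

This is (2.5).

Finally, put $D=H'K^{-1}T^{1/2}$ and $V=(DD')^{-1/2}D$, so that $VV'=I_q$ and $H'\hat\beta-\gamma=DR\hat s$. The statistic in (2.6) is $\|VR\hat s\|^2$, and $VR\hat s=VRZ+o_p(1)$. The vector $VRZ$ has covariance $I_q$, and (3.1.2) bounds its Lindeberg sum too. It therefore converges in law to $N(0,I_q)$, which proves (2.6). ∎

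## 4. Further Discussion of the Method

The table lists the work required, starting from the assumptions of Section 2, by the convexity method in the form of Hjort and Pollard (1993) and by the present proof.

| Step | Convexity method | Present proof |
|---|---|---|
| Mean | Integrate (M₃) to expand the expected increment of $\rho$ (BRW, Lemma 1) | (M₃) as stated |
| Variance | Bound the remainder of $\rho$ by increments of $\psi$, then use (M₄) | (M₄) as stated |
| Uniform approximation of $L$ | Convexity lemma | Not needed for Theorem 2.1 |
| Location of $\hat\beta$ | Lemma on nearness of minimizers | Lemma 1 |
| Limit law | Lindeberg's theorem | Lindeberg's theorem |
| Uniform linearity of the score | A further theorem on convergence of subgradients | Lemma 1 again |

Compactness is still used, through the finite set $N$. Pollard's (1991) direct proof of the convexity lemma also uses a grid. There, the criterion must be bounded from above and from below between grid points by means of convex combinations, and the minimizer is located afterwards by a separate argument. In Lemma 1 nothing is interpolated, because one grid point already excludes the pair $(x,y)$.

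A proof through the estimating equation usually needs three facts: the score is uniformly linear, the rescaled estimate is bounded in probability, and the score nearly vanishes at the estimate. Results of the Brown–Ritov type supply the first. (We cite those two papers for that result and have not compared their proofs with ours line by line.) Section 3.1 takes none of the three as an input. It never evaluates the score at $\hat\beta$, and Lemma 1 asks for a bound on only one member of the pair $(x,y)$. Bounding the second member gives asymptotic normality, and bounding the first gives uniform linearity.

## 5. An Example: Least Absolute Deviations

Take $p=1$, $\rho(z)=|z|$ and $\psi(z)=\operatorname{sign}z$. Suppose that the error distribution function $F$ satisfies $F(0)=\frac12$ and has a derivative $F'(0)>0$ at zero. Then $B=1$, and

$$\mathrm E\,\psi(E_1+C)=2F'(0)\,C+o(|C|),\qquad g(C)\le4P(|E_1|\le|C|)\to0\quad\text{as }C\to0.$$

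For any design satisfying (M₆), Theorem 2.1 recovers the classical limit (BRW, Section 5.2)

$$2F'(0)\,S_n^{1/2}(\hat\beta-\beta_0)\xrightarrow{\mathcal D}N(0,I_m).$$

Here the equation $U(\beta)=0$ may have no solution, and a proof based on it must control the contribution of the residuals that vanish at $\hat\beta$. Inequality (1.3) holds exactly at every minimizer, so that step does not arise.
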